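# A Short Proof of the Accelerated Rate for Stochastic Multi-Task Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a self-contained proof of the guarantee of Wang, Wang, Kolar and Srebro (2018, Theorem 3) for accelerated minibatch SGD on related tasks. The proof takes the inequality for one step of plain SGD at two points, with weights $t(t-1)$ and $2t$, and completes a square. It yields explicit constants and holds against every comparator, whether or not it is optimal.

## 1 Introduction

Suppose that $m$ machines each learn a predictor from their own stream of examples, and that a weighted graph records which predictors should be close (Evgeniou et al., 2005; Maurer, 2006). Wang et al. (2018) proposed to run accelerated minibatch SGD on all tasks together, mixing the gradients according to the graph. Their Theorem 3, the only theorem in their main text, says that one pass over the data gives the same error rate as regularized empirical risk minimization, within $\mathcal O(1/\sqrt\varepsilon)$ rounds of communication for error $\varepsilon$.

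Their proof changes variables, bounds a variance, and then appeals to the analysis of accelerated stochastic approximation by Lan (2012), where most of the work lies. Shorter analyses of stochastic acceleration now exist. Some use potential functions (e.g. El Bakkali El Kadi and Gorbunov, 2026, Lemma 4), and others use online learning (Cutkosky, 2019; Joulani et al., 2020). These concern iterations with other averaging weights. Lan's own argument needs the comparator to be at least as good as every iterate. Here the comparator is optimal only within a set that the iterates are free to leave.

We prove the theorem directly, from one inequality and one algebraic identity. The proof quotes no result, and uses no change of variables, prox-mapping, regret bound or optimality of the comparator. What makes this possible is a choice of weights under which all intermediate function values cancel exactly. Section 4 separates this choice from the classical ingredients. We also restore a factor $\sqrt b$, where $b$ is the minibatch size, which is missing from the printed stepsize and without which the statement is false.

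**Notations** For matrices we write $\langle \mathbf U,\mathbf V\rangle=\operatorname{tr}(\mathbf U^\top\mathbf V)$, with associated norm $\|\cdot\|_F$. For positive definite $\mathbf M$ we write $\|\mathbf U\|_{\mathbf M}^2=\langle \mathbf U\mathbf M,\mathbf U\rangle$. A differentiable function $f$ is convex and $\beta$-smooth when $0\le f(\mathbf x)-f(\mathbf y)-\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle\le\frac\beta2\|\mathbf x-\mathbf y\|^2$ for all $\mathbf x,\mathbf y$.

## 2 Multi-task learning on a graph

Machine $i$ samples from a distribution $\mathcal D_i$, and all samples are independent. The loss $\ell(\mathbf w,\mathbf z)$ is convex, $L$-Lipschitz and $\beta_F$-smooth in $\mathbf w\in\mathbb R^d$. The population objective

$$F(\mathbf W)=\frac1m\sum_{i=1}^m\mathbb E_{\mathbf z\sim\mathcal D_i}[\ell(\mathbf w_i,\mathbf z)],\qquad \mathbf W=[\mathbf w_1,\dots,\mathbf w_m],$$

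is then convex and $(\beta_F/m)$-smooth in the Frobenius norm. Let $\mathbf L\succeq0$ be the Laplacian of the graph, and let $B,S>0$. The learner competes with a minimizer $\mathbf W^*$ of $F$ over

$$\Omega=\left\{\mathbf W:\ \max_i\|\mathbf w_i\|\le B,\ \ \operatorname{tr}(\mathbf W\mathbf L\mathbf W^\top)\le S^2\right\}.$$

**Graph norm** Following Wang et al. (2018), put

$$\mathbf M=\mathbf I+\frac{mB^2}{S^2}\mathbf L,\qquad \sigma^2=\frac{4L^2}{m^2}\operatorname{tr}(\mathbf M^{-1}).$$

In their notation, $\operatorname{tr}(\mathbf M^{-1})=1+m\rho(B,S)$. The definitions give $\mathbf M\succeq\mathbf I$ and $\|\mathbf W^*\|_{\mathbf M}^2\le 2mB^2$.

## 3 Accelerated minibatch SGD

In round $t$, each machine $i$ draws $b$ fresh samples $\mathbf z^t_{ij}$, and we set $\widehat F_t(\mathbf W)=\frac1{mb}\sum_{i,j}\ell(\mathbf w_i,\mathbf z^t_{ij})$. Starting from $\mathbf W_0=\mathbf X_0=\mathbf 0$, the machines compute, for $t=1,\dots,T$,

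$$
\begin{aligned}
\mathbf Y_t&=\mathbf X_{t-1}+\tfrac2t(\mathbf W_{t-1}-\mathbf X_{t-1}),\\
\mathbf W_t&=\mathbf W_{t-1}-\tfrac{\gamma t}2\,\nabla\widehat F_t(\mathbf Y_t)\,\mathbf M^{-1},\\
\mathbf X_t&=\mathbf X_{t-1}+\tfrac2t(\mathbf W_t-\mathbf X_{t-1}).
\end{aligned}
\tag{1}
$$

This is Algorithm 2 of Wang et al. (2018) with $\theta^t=t/2$ and $\alpha^t=\gamma t/2$, as in their Theorem 3. Our $\mathbf X_t$ and $\mathbf Y_t$ are their $\mathbf W^t_{ag}$ and $\mathbf W^{t-1}_{md}$.

**Theorem 1.** *Let $b,T\ge1$ and $0<\gamma\le m/\beta_F$. For every fixed $\mathbf U\in\mathbb R^{d\times m}$,*

$$\mathbb E[F(\mathbf X_T)-F(\mathbf U)]\le\frac{2\|\mathbf U\|_{\mathbf M}^2}{\gamma T(T+1)}+\frac{\gamma\sigma^2(T+2)}{12b}.\tag{2}$$

*In particular, the choice $\gamma=\min\left\{\frac m{2\beta_F},\ \frac{\sqrt{12mB^2}}{(T+2)^{3/2}\,\sigma/\sqrt b}\right\}$ gives*

$$\mathbb E[F(\mathbf X_T)-F(\mathbf W^*)]\le\frac{4\sigma\sqrt{mB^2}}{\sqrt{bT}}+\frac{8\beta_FB^2}{T^2}.\tag{3}$$

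Bound (3) is their Theorem 3 with explicit constants. The entire proof is in Appendix A.

**Stepsizes** The printed theorem has $\sigma$ in the stepsize where we have $\sigma/\sqrt b$. The latter is what its proof prescribes, since that proof passes the minibatch variance $\sigma^2/b$ to Lan's result. Appendix B shows that the correction is necessary. The printed schedule $\theta^t=t/2$ also differs from Lan's $(t+1)/2$. Theorem 1 treats the printed schedule, and Appendix C proves (3) for Lan's.

**Sample and time complexity** With $n=bT$ samples per machine, the first term of (3) equals $8LB\sqrt{(1+m\rho(B,S))/(mn)}$. The second term is at most $\varepsilon$ once $T\ge\sqrt{8\beta_FB^2/\varepsilon}$. These are the sample and communication complexities claimed by Wang et al. (2018).

## 4 Connection to earlier analyses

**Classical ingredients** Iteration (1) is a stochastic form of the method of Nesterov (1983). Our one-step inequality (4) is a noisy version of the basic inequality of Beck and Teboulle (2009); see also Atchadé et al. (2017). The variance computation inside it follows Wang et al. (2018, Lemma 4). Using such an inequality at the previous iterate and at the comparator is also standard (Tseng, 2008; Beck and Teboulle, 2009; Chambolle and Dossal, 2015).

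**Choosing the weights** Write $\delta_t=\mathbb E[F(\mathbf X_t)-F(\mathbf U)]$. For iteration (1), the standard weights on the two points are $t(t-2)$ and $2t$, and they produce $t^2\delta_t-t(t-2)\delta_{t-1}$. The first weight is negative at $t=1$. Moreover, since $t(t-2)=(t-1)^2-1$, summing leaves behind the intermediate gaps $\delta_t$. These are normally discarded as nonnegative, but here they can be negative, because $\mathbf X_t$ need not lie in $\Omega$. We use the weight $t(t-1)$ instead. It vanishes at $t=1$ and leaves no gaps behind, so neither issue needs an argument. The cost is one more square, which also telescopes.

The closest analysis we know is that of Bauschke et al. (2020), who study deterministic acceleration when a minimizer may not exist, following the continuous-time work of Attouch et al. (2018). Their Lemma 3.2 gives an energy inequality in part (i) and the standard recursion in part (ii). Part (iii) controls the leftover gaps at a price depending on $F(\mathbf U)-\inf F$. Without noise, our recursion (6) amounts to part (ii) plus $t/4$ times part (i), which avoids that price. We are not aware of an earlier use of this combination.

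**Comparing the proofs** The proof of Wang et al. (2018) rests on Corollary 1 of Lan (2012). That result is built from a prox-mapping lemma, a one-step estimate that separates the noise by Young's inequality, and a convergence theorem for general stepsizes. It assumes a compact feasible set, $\theta^1=1$, and a comparator that is optimal over the feasible set, so further argument is needed to apply it to (1). Appendix A replaces both this chain and the further argument.

The short potential proof for the similar triangles method (El Bakkali El Kadi and Gorbunov, 2026, Lemma 4) allows any comparator. However, it requires the averaging weight to be $\alpha^t/\sum_{s\le t}\alpha^s$, which would be $2/(t+1)$ where (1) has $2/t$. For that algorithm the known proof is about as long as ours, and we claim no saving. The online learning proofs (Cutkosky, 2019; Joulani et al., 2020) also analyze other algorithms, and they need both a conversion lemma and a regret bound.

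## A Proof of Theorem 1

Unmarked matrix norms are $\|\cdot\|_{\mathbf M}$. The loss has bounded gradients, so the iterates are bounded, all expectations below exist, and $\nabla\widehat F_t$ is unbiased for $\nabla F$.

**One step of SGD** By (1), $\mathbf X_t=\mathbf Y_t-\gamma\nabla\widehat F_t(\mathbf Y_t)\mathbf M^{-1}$. Let $\boldsymbol\Xi=\nabla\widehat F_t(\mathbf Y_t)-\nabla F(\mathbf Y_t)$. Given the earlier rounds, its columns $\boldsymbol\xi_i$ are independent and centered, with second moments at most $L^2/(m^2b)$. Hence

$$\mathbb E\langle\boldsymbol\Xi,\boldsymbol\Xi\mathbf M^{-1}\rangle=\sum_{i=1}^m(\mathbf M^{-1})_{ii}\,\mathbb E\|\boldsymbol\xi_i\|^2\le\frac{\sigma^2}{4b}.$$

Let $\mathbf V$ be $\mathbf X_{t-1}$ or $\mathbf U$. By convexity and smoothness at $\mathbf Y_t$, with $\gamma\beta_F/m\le1$ and $\mathbf M\succeq\mathbf I$,

$$
\begin{aligned}
2\gamma[F(\mathbf X_t)-F(\mathbf V)]&\le2\gamma\langle\nabla F(\mathbf Y_t),\mathbf X_t-\mathbf V\rangle+\|\mathbf Y_t-\mathbf X_t\|^2\\
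&=\|\mathbf Y_t-\mathbf V\|^2-\|\mathbf X_t-\mathbf V\|^2-2\gamma\langle\boldsymbol\Xi,\mathbf X_t-\mathbf V\rangle,
\end{aligned}
$$

where the equality substitutes $\gamma\nabla F(\mathbf Y_t)=(\mathbf Y_t-\mathbf X_t)\mathbf M-\gamma\boldsymbol\Xi$. Now $\mathbf X_t-\mathbf V$ equals $-\gamma\boldsymbol\Xi\mathbf M^{-1}$ plus a matrix determined by the earlier rounds. Therefore

$$2\gamma\,\mathbb E[F(\mathbf X_t)-F(\mathbf V)]\le\mathbb E\left[\|\mathbf Y_t-\mathbf V\|^2-\|\mathbf X_t-\mathbf V\|^2\right]+\frac{\gamma^2\sigma^2}{2b}.\tag{4}$$

**Completing the square** Whenever $\mathbf P=\mathbf X+\frac2t(\mathbf W-\mathbf X)$, we have

$$t(t-1)\|\mathbf P-\mathbf X\|^2+2t\|\mathbf P-\mathbf U\|^2=4\|\mathbf W-\mathbf U\|^2+\tfrac4t\|\mathbf W-\mathbf X\|^2+(2t-4)\|\mathbf X-\mathbf U\|^2.\tag{5}$$

Indeed, with $\mathbf A=\mathbf W-\mathbf X$ and $\mathbf C=\mathbf X-\mathbf U$, both sides equal $(4+\frac4t)\|\mathbf A\|^2+8\langle\mathbf A\mathbf M,\mathbf C\rangle+2t\|\mathbf C\|^2$.

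**Summing** Put

$$\delta_t=\mathbb E[F(\mathbf X_t)-F(\mathbf U)],\qquad D_t=\mathbb E\left[\|\mathbf W_t-\mathbf U\|^2+\tfrac1{t+1}\|\mathbf W_t-\mathbf X_t\|^2\right].$$

Add $t(t-1)$ times (4) at $\mathbf V=\mathbf X_{t-1}$ to $2t$ times (4) at $\mathbf V=\mathbf U$. Rewrite the squares by (5) with $\mathbf X=\mathbf X_{t-1}$, taking $(\mathbf P,\mathbf W)$ to be $(\mathbf Y_t,\mathbf W_{t-1})$ and then $(\mathbf X_t,\mathbf W_t)$. The last term of (5) cancels, so for every $t\ge1$,

$$
\begin{aligned}
&2\gamma\left[t(t+1)\delta_t-(t-1)t\,\delta_{t-1}\right]-t(t+1)\frac{\gamma^2\sigma^2}{2b}\\
&\qquad\le4D_{t-1}-4\,\mathbb E\left[\|\mathbf W_t-\mathbf U\|^2+\tfrac1t\|\mathbf W_t-\mathbf X_{t-1}\|^2\right]\le4D_{t-1}-4D_t.
\end{aligned}
\tag{6}
$$

The last step holds because $\mathbf W_t-\mathbf X_t=(1-\frac2t)(\mathbf W_t-\mathbf X_{t-1})$ and $|1-\frac2t|\le1$. Since $D_0=\|\mathbf U\|^2$ and $D_T\ge0$, summing over $t=1,\dots,T$ gives

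$$2\gamma T(T+1)\delta_T\le4\|\mathbf U\|^2+\frac{T(T+1)(T+2)}3\cdot\frac{\gamma^2\sigma^2}{2b},$$

which is (2).

For (3), take $\mathbf U=\mathbf W^*$ and the stated $\gamma$. Bound $1/\gamma$ by the sum of the reciprocals of the two entries of the minimum. Then (2) gives

$$\delta_T\le\frac{8\beta_FB^2}{T(T+1)}+\frac{\sigma\sqrt{mB^2}}{\sqrt{12b}}\left(\frac{4(T+2)^{3/2}}{T(T+1)}+\frac1{\sqrt{T+2}}\right).$$

As $(T+2)^{3/2}\le\frac32(T+1)\sqrt{3T}$, the bracket is at most $(6\sqrt3+1)/\sqrt T<4\sqrt{12}/\sqrt T$. ∎

## B The stepsize must depend on the minibatch size

Suppose that $\gamma$ is defined with $\sigma$ in place of $\sigma/\sqrt b$. Then (2) still gives (3) with $b$ replaced by $1$. The following example shows that this is the true order of the error.

Take $m=d=B=L=\beta_F=1$, so that $\mathbf M=1$, $\sigma=2$ and $\gamma\le\sqrt3\,(T+2)^{-3/2}$. Let $T\ge2$ and $\ell(w,z)=-cw$ with $c=(T+2)^{-1/2}$. Then $W^*=1$, and for $t\le T$,

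$$W_t=\frac{\gamma c\,t(t+1)}4\le\frac{\sqrt3}4<\frac12.$$

Since $X_T$ is a convex combination of $W_2,\dots,W_T$, we get $F(X_T)-F(W^*)>1/(2\sqrt{T+2})$ for every $b$. For $b=T$, the claimed bound would be $\mathcal O(1/T)$.

## C Using the schedule of Lan (2012)

Running $T$ rounds with $\theta^k=(k+1)/2$ and $\alpha^k=\gamma\theta^k$ is the same as running (1) for $t=2,\dots,T+1$ from $\mathbf W_1=\mathbf X_1=\mathbf 0$.

In Appendix A, replace the weight $t(t-1)$ by $t(t-1)-2=(t+1)(t-2)\ge0$. The coefficient $\frac4t$ in (5) becomes $4\kappa_t$, where $\kappa_t=(t-2)/t^2$. Replace $\frac1{t+1}$ in $D_t$ by $\kappa_{t+1}$. We have $\kappa_{t+1}(1-\frac2t)^2\le\kappa_t$, because $(t-1)(t-2)\le(t+1)^2$. Thus (6) becomes

$$2\gamma\left[(t+2)(t-1)\delta_t-(t+1)(t-2)\delta_{t-1}\right]\le4D_{t-1}-4D_t+(t+2)(t-1)\frac{\gamma^2\sigma^2}{2b}.$$

Summing, with $\sum_{t=2}^{T+1}(t+2)(t-1)=T(T+1)(T+5)/3\le T(T+3)^2/3$, gives

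$$\delta_{T+1}\le\frac{2\|\mathbf U\|_{\mathbf M}^2}{\gamma T(T+3)}+\frac{\gamma\sigma^2(T+3)}{12b}.$$

The first term is smaller than its counterpart in (2), and the second is at most $4/3$ times its counterpart. Since $6\sqrt3+\frac43<4\sqrt{12}$, the output again satisfies (3).
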